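# How Transformers Learn to Plan from Dead Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-token prediction (MTP) can teach a Transformer to search a star graph backward from the goal. The existing proof needs a head whose target is the goal itself. We ask what teaches backward search when the lookahead stops far short of the goal. We answer in a disentangled attention model of arbitrary depth with a trainable forward shortcut, trained end to end by gradient descent from zero. The signal comes from the *dead ends* of the graph. If there is one, two-token prediction learns to plan in polynomially many steps at every path length. If a single self-loop removes the last dead end, which changes no answer, it never learns. The backward circuit, apart from the layer that reads the goal, forms even when the goal is erased from every training prompt. We also find the training time up to logarithmic factors. On a star with $M$ edges and arms of fixed length $\ell$, lookahead $k$ takes $M^{2-1/K}$ steps if it reaches past the shortcut and $M^{2K-1}$ steps otherwise, where $K=2^{\ell-k-2}$.

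## 1 Introduction

Whether a language model learns to plan can depend on its training objective. The star graph is the standard example. Given the edges, the center and a goal at the tip of one arm, the model must print the path to the goal. Under next-token prediction (NTP), it typically learns to follow an edge out of the current node and guesses the first step (Bachmann and Nagarajan, 2024). MTP (Gloeckle et al., 2024) does much better.

Huang et al. (2026) explain this advantage through a *reverse reasoning* circuit, which locates the goal and walks backward. In their theorem the path has two edges, so the second head predicts the goal and supervises the start of the circuit directly. In their experiments, two heads also suffice for paths with four edges. At the branching position, neither head then predicts the goal or its neighbor. This raises our question:

> *What teaches reverse reasoning when no head looks as far as the goal?*

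One might expect that nothing does. The goal reaches the output only through a product of untrained layers, so its gradient is exponentially small in their number.

There is a second signal. A dead end is never the source of an edge. A layer that steps backward along edges can therefore discard the nodes next to dead ends, and each further layer can discard one more level. This *pruning* lowers the loss without using the goal, and it needs the same weights as reverse reasoning. Training builds the circuit from the output downward, and reaches the layer that reads the goal last.

We prove three results in a deep version of the model of Huang et al.

1. **Dead ends decide learnability.** Once the lookahead passes the shortcut, training takes polynomial time if the graph has a dead end and never succeeds otherwise (Theorem 1).
2. **The training time has exact exponents.** The exponent is below 2 at every depth if the lookahead passes the shortcut. Otherwise it more than doubles with each added layer (Theorem 2).
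3. **The goal is not needed in training.** The backward steps are learned from prompts that contain no goal (Theorem 3).

**Technical novelty.** We write the attention weights exactly in terms of the survival probabilities of a branching process. These are monotone in every layer's weight, and concavity gives lower bounds on the layer gradients that telescope across depth. The resulting inequality loses no factor per layer and needs no smoothness estimate. To our knowledge, it gives the first polynomial guarantee for planning at unbounded depth that uses no chain of thought, curriculum or easy examples.

## 2 Related Work

**MTP and star graphs.** The closest work is Huang et al. (2026). It proves asymptotic convergence for two layers trained in two stages, and examines the NTP gradient at initialization. We treat all depths and joint training, with matching finite-time bounds for both objectives. We take as given the predecessor pointer whose formation they study, so our separation has a different cause.

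Bachmann and Nagarajan (2024) proposed that the edge-following shortcut absorbs supervision. Hu et al. (2025) relate the remaining problem to parity. Frydenlund (2025) argues experimentally that learning requires a decomposition into subtasks. Xu et al. (2026) observe an abrupt ceiling on learnable path length, and Trainin et al. (2026) find that successful autoregressive models encode node depth. Brinkmann et al. (2024) identified backward chaining, one edge per layer, in a trained Transformer.

**Theories of multi-step learning.** Existing guarantees use reasoning traces (Yang et al., 2025; Ma and Sojoudi, 2026) or easy instances (Wang et al., 2025; Ran-Milo et al., 2026). The idea that low-order signals can guide training to a high-order target comes from staircase functions (Abbe et al., 2023). Wang et al. (2026) obtain such a signal from skewed data frequencies, whereas ours comes from the shape of the graph. The suppression of one feature by another is known as gradient starvation (Pezeshki et al., 2021). Our reduction by label symmetry is standard; see, for example, Ma and Sojoudi (2026).

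## 3 Preliminaries

**Notation and task.** The *plain star* has $d\ge2$ arms of $\ell\ge3$ edges, directed away from a start node $v_0$. Let $D_n$ be its set of $d$ nodes at depth $n$. The goal $v_\ell$ is uniform in $D_\ell$, and the answer is the path $v_0,\dots,v_\ell$.

An *extended star* may have additional nodes and edges, subject to three rules:

- No added edge leaves $v_0$ or enters a node of the star.
- Every node other than $v_0$ has at most one outgoing edge.
- Every node is reachable from $v_0$.

Thus arms may continue past their tips, merge or loop, and the answer is unchanged. A *dead end* is a node with no outgoing edge. We write $M$ for the number of edges and $g=(g^-,g^+)$ for an edge. Nodes receive distinct, uniformly random labels in $[N]$, and $e_x\in\mathbb R^N$ is the one-hot vector of node $x$.

**Architectural design.** The backbone has $\ell-1$ attention layers over the edges:

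$$
q_0=e_{v_\ell},\qquad S_i(g)\propto\exp\big(q_{i-1}^\top W_i\,e_{g^+}\big),\qquad q_i=\sum_g S_i(g)\,e_{g^-}.
$$

One such layer is Layer 2 of Huang et al., after their Layer 1 has become a predecessor pointer and with attention restricted to the positions that end an edge.

The model also has a *shortcut of reach* $s$, with $0\le s<\ell$. It supplies the features $b_n=\sum_{x\in D_n}e_x$ for $n\le s$, which list the nodes $n$ steps ahead of the current node. Reach $s=1$ is the edge-following shortcut. Head $m$ outputs the distribution

$$
f_m(x)\propto q_{\ell-m}(x)\exp\Big(\sum_{n=1}^{s}b_n^\top\Gamma_{m,n}\,e_x\Big).
$$

All $W_i$ and $\Gamma_{m,n}$ are trainable $N\times N$ matrices.

**Training objective.** Only the first step of the path involves a choice, so we study the loss at that position:

$$
\mathcal L=\sum_{m=1}^k L_m,\qquad L_m=\mathbb E[-\log f_m(v_m)].
$$

NTP is the case $k=1$. Throughout, $1\le k\le\ell-2$ and

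$$r=\ell-k\ge2$$

is the lowest layer read by a head. We run gradient descent on all matrices together, with learning rate $(N-1)\eta$. They start at zero unless stated otherwise. Generation uses only the first head, and the *training time* $T^*$ is the first step at which $f_1(v_1)\ge3/4$. By Lemmas 1 and 2 below, this probability is the same on every input.

## 4 Planning Emerges from Dead Ends

All proofs are in Appendices A and B.

**One dead end is necessary and sufficient.**

**Theorem 1.** *Consider an extended star, and let $k>s$ and $\eta>0$.*

1. *If the graph has a dead end, let $\varepsilon\in(0,1/4]$. At every step*
$$t\ge\ell+\frac{\ell^2M^3}{\eta\varepsilon}\log\frac{M\ell}{\varepsilon},$$
*we have $f_m(v_m)\ge1-\varepsilon$ for all $m\le k$. Moreover, each $S_i$ has its unique maximum at the edge $(v_{\ell-i},v_{\ell-i+1})$.*
2. *If the graph has no dead end, every $W_i$ stays at zero and $f_1(v_1)\le1/d$ at every step.*

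For example, take $s=1$ and $k=2$, and join all tips of the star to one new node. The model learns reverse reasoning in polynomial time, for every path length. If we add a self-loop at the new node, it never beats guessing.

**The lookahead must pass the shortcut.** Below, $\widetilde\Theta$ hides constants and powers of $\log M$ that depend only on $\ell$ and $\eta$.

**Theorem 2.** *Consider the plain star, let $\eta\in(0,1]$, and put $K=2^{\ell-k-2}$. For fixed $\ell,\eta$ and $d\to\infty$,*

$$
T^*=\begin{cases}\widetilde\Theta\big(M^{2-1/K}\big)&\text{if }k>s,\\[2pt] \widetilde\Theta\big(M^{2K-1}\big)&\text{if }k\le s.\end{cases}
$$

*If $k\le s$ and the arms are long enough that $K\ge M^2$, then $\eta T^*\ge(e^{M^2/(36k)}-1)/(2M)$.*

Thus the shortcut raises the training time to the power $K$. The first cases are as follows, up to logarithmic factors.

| Objective | $\ell=4$ | $\ell=5$ | $\ell=6$ | $\ell=7$ |
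|---|---|---|---|---|
| NTP, $s=1$ | $M^3$ | $M^7$ | $M^{15}$ | $M^{31}$ |
| 2-MTP, $s=1$ | $M$ | $M^{3/2}$ | $M^{7/4}$ | $M^{15/8}$ |
| NTP, $s=0$ | $M^{3/2}$ | $M^{7/4}$ | $M^{15/8}$ | $M^{31/16}$ |

With two long arms and $s=1$, NTP needs $e^{\Omega(\ell^2)}$ steps, while 2-MTP needs $O(\ell^5\log\ell)$.

**The gaps survive a warm start.** Both slow cases remain exponential in $\ell-k$ when every layer starts out pointing in the right direction.

**Proposition 1.** *Initialize each $W_i$ at a multiple of $I$ with coefficient in $[0,1/2]$, and let $\eta\le1$. Part 1 of Theorem 1 still holds. If instead the graph has no dead end, put $\theta=3/M$; if $k\le s$, put $\theta=7k\log(M)/M$. In either case, provided $\theta\le1/3$,*

$$\eta T^*\ge\frac{\theta^{-(\ell-k-1)}}{2\ell^2}.$$

## 5 Mechanisms of Planning under Short Lookahead: Pruning

### 5.1 The Reduced Model

**Lemma 1 (Reduction).** *Throughout training, $W_i=\beta_iI$ and $\Gamma_{m,n}=\gamma_{m,n}I$, up to multiples of $\mathbf 1\mathbf 1^\top$ that do not affect the model. The scalars $(\beta,\gamma)$ follow gradient descent on $\mathcal L$ with step size $\eta$.*

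The correct edge at layer $i$ is $g_i^*=(v_{\ell-i},v_{\ell-i+1})$. Put

$$p_0=1,\qquad p_i=S_i(g_i^*),\qquad \alpha_i=\beta_ip_{i-1}.$$

For $1\le j\le i$, define

$$
\xi_{j,j-1}=1,\qquad y_{j,i}=\alpha_i\,\xi_{j,i-1},\qquad \xi_{j,i}=1-e^{-y_{j,i}}.
$$

We use the convention $\xi_{i+1,i}=1$ at every layer, including the last. The *height* $h(g)\in\{1,2,\dots,\infty\}$ is the number of edges in the maximal forward walk that begins with $g$.

**Lemma 2 (Forward pass).** *Every edge $g\ne g_i^*$ satisfies*

$$S_i(g)=p_i(1-\xi_{j,i}),\qquad j=\max\{1,\ i+1-h(g)\}.$$

*We call $j$ the class of $g$ at layer $i$. The numbers $p_i$, $\xi_{j,i}$ and $f_m(v_m)$ do not depend on the labels or on which tip is the goal.*

For $\beta\ge0$, $\xi_{j,i}$ is the survival probability of a branching process whose successive generations have Poisson offspring with means $\alpha_i,\dots,\alpha_j$. For $j\ge2$, it measures how well layers $j,\dots,i$ prune the edges of height $i+1-j$. For $j=1$, it measures how well the model separates the correct arm from the others. Planning is therefore the last member of a chain of pruning tasks.

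### 5.2 Pruning Builds the Reverse Reasoning Circuit

Write $\partial_j=\partial/\partial\beta_j$.

**Lemma 3 (Survival inequalities).** *For $\beta\ge0$ and $1\le j\le i$:*

- *(a) $p_i\ge1/M$, and $p_i,\alpha_i,y_{j,i},\xi_{j,i}$ are nondecreasing in every coordinate of $\beta$.*
- *(b) $(1-e^{-\alpha_j})\,\xi_{j+1,i}\le\xi_{j,i}\le\xi_{j+1,i}$, and $\xi_{j,i}\le y_{j,i}\le\alpha_j\cdots\alpha_i$.*
- *(c) $\partial_j\xi_{j,i}\ge p_{j-1}(\xi_{j+1,i}-\xi_{j,i})$.*

By (c), layer $j$ receives a signal whenever its task lags behind the next easier one. These lags telescope:

$$\sum_{j=1}^r\partial_j\xi_{j,r}\ \ge\ \frac{1-\xi_{1,r}}{M}.$$

So until the model plans, some layer has an inverse-polynomial signal. The terms with $j\ge2$ do not need the goal, which gives the next result.

**Theorem 3 (Training without a goal).** *Consider an extended star with a dead end, and let $k>s$, $\eta>0$ and $\varepsilon\in(0,1/4]$. Train with $q_0$ replaced by $0$ for at least*

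$$\ell+\frac{\ell^2M^4}{\eta\varepsilon}\log\frac{M\ell}{\varepsilon}$$

*steps. Then supply the goal and set $W_1=\log(M/\varepsilon)\,I$, leaving all other weights unchanged. The resulting model has $f_k(v_k)\ge1-2\varepsilon$ on every input.*

During this training, the labels come from a random arm that the prompt does not identify. Only $W_1$, which receives no gradient, is set by hand.

### 5.3 Why the Shortcut Stalls Pruning

Pruning helps head $m$ only while that head puts mass outside $D_m$. If $m\le s$, the shortcut removes this mass so quickly that its sum over $T$ steps is $O(\log(MT))$. If $m>s$, the shortcut cannot remove the mass near the dead ends, and the signal persists.

The following outline, made rigorous in Appendix B.2, explains the exponents. Suppose pruning has raised $\alpha_r$ to about $\tau$. Each lower layer is trained through the layers above it, so $\alpha_{r-1},\alpha_{r-2},\dots$ are about $\tau^2,\tau^4,\dots$. The goal signal then takes over after about $M\tau^{1-K}$ steps. If $k>s$, then $\tau\approx T/M^2$, which gives $T\approx M^{2-1/K}$. If $k\le s$, then $\tau$ stalls near $M^{-2}$, which gives $T\approx M^{2K-1}$.

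## 6 Conclusion

In this model, a short lookahead helps because it gives one head a task that the shortcut cannot solve. That head lowers its loss by pruning from the dead ends, and the weights that prune also trace the path back from the goal.

**Limitations and future work.** The pointer, value maps and readout layers are fixed, and the shortcut has a prescribed reach. A standard Transformer might learn a longer shortcut, which would correspond to our slow case.

We use exact population gradients and symmetric initializations. If the matrices are constrained to be multiples of $I$, all examples have the same gradient and the results also cover single-example SGD. Sampling noise in unconstrained matrices remains open.

The lower bounds concern plain gradient descent and the probability of the answer. They do not exclude a correct argmax with a tiny margin, or faster progress by a scale-invariant optimizer. We ran no experiments; the two graphs after Theorem 1 give a direct test for standard architectures.

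## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
- G. Bachmann, V. Nagarajan. The pitfalls of next-token prediction. ICML, 2024.
- J. Brinkmann et al. A mechanistic analysis of a Transformer trained on a symbolic multi-step reasoning task. arXiv:2402.11917, 2024.
- A. Frydenlund. Language models, graph searching, and supervision adulteration. arXiv:2503.10542, 2025.
- F. Gloeckle et al. Better & faster large language models via multi-token prediction. ICML, 2024.
- E. Hu et al. The belief state Transformer. ICLR, 2025.
- J. Huang, Z. Zhou, R. Xia, B. Mirzasoleiman, W. Su, W. Huang. How Transformers learn to plan via multi-token prediction. arXiv:2604.11912, 2026.
- X. Ma, S. Sojoudi. Transformers provably learn graph search. arXiv:2611.13594, 2026.
- M. Pezeshki et al. Gradient starvation: a learning proclivity in neural networks. NeurIPS, 2021.
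- Y. Ran-Milo, Y. Alexander, S. Mendel, N. Cohen. Outcome-based RL provably leads Transformers to reason, but only with the right data. arXiv:2601.15158, 2026.
- I. Trainin, S. Ravfogel, O. Abend, A. Feder. Discrete diffusion models exploit asymmetry to solve lookahead planning tasks. arXiv:2602.19980, 2026.
- Z. Wang et al. Learning compositional functions with Transformers from easy-to-hard data. COLT, 2025.
- Z. Wang, X. Dang, J. D. Lee, K. Lyu. The power of power law: asymmetry enables compositional reasoning. ICML, 2026.
- Y. Xu, P. Jettkant, L. Ruis. The depth ceiling. arXiv:2604.06427, 2026.
- T. Yang, Y. Huang, Y. Liang, Y. Chi. Multi-head Transformers provably learn symbolic multi-step reasoning via gradient descent. arXiv:2508.08222, 2025.

## Appendix A: Technical Preliminaries

Empty products equal 1. We often use $\tfrac12\min(x,1)\le1-e^{-x}\le x$ for $x\ge0$.

### A.1 The Forward Pass

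**Proof of Lemma 1.** The labels are uniformly random, so $\mathcal L$ is unchanged when all matrices are conjugated by the same permutation matrix. Suppose all matrices lie in the span of $I$ and $\mathbf 1\mathbf 1^\top$. Then each matrix gradient commutes with all permutation matrices, and hence lies in that span.

Adding a multiple of $\mathbf 1\mathbf 1^\top$ to a matrix shifts all of its logits equally, so the gradient is orthogonal to $\mathbf 1\mathbf 1^\top$. Its trace is the derivative in direction $I$. Therefore

$$\nabla_{W_i}\mathcal L=\frac{\partial_i\mathcal L}{N-1}\Big(I-\frac1N\mathbf 1\mathbf 1^\top\Big),$$

and likewise for $\Gamma_{m,n}$. Induction on the step proves the claim. ∎

**Proof of Lemma 2.** At layer 1, the edge $g_1^*$ has logit $\beta_1=\alpha_1$ and all others have logit 0.

Let $i\ge2$. The logit of $g_i^*$ is $\beta_iq_{i-1}(v_{\ell-i+1})=\alpha_i$. Take $g\ne g_i^*$. If $h(g)=1$, then $q_{i-1}(g^+)=0$, so the logit gap is $\alpha_i=y_{i,i}$.

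Otherwise $g^+$ has exactly one outgoing edge $g'$, of height $h(g)-1$. We have $g'\ne g_{i-1}^*$, because $g_i^*$ is the only edge entering $v_{\ell-i+1}$. The class $j$ of $g'$ at layer $i-1$ equals that of $g$ at layer $i$. By induction, the logit gap is

$$\beta_i\big(p_{i-1}-S_{i-1}(g')\big)=\alpha_i\xi_{j,i-1}=y_{j,i}.$$

Finally, all edges leaving $D_{\ell-i}$ have height at least $i$ and receive the same shortcut logit. Changing the goal therefore only permutes the weights of these edges. ∎

**Proof of Lemma 3.** For (a), induct on $i$. If the claim holds at layer $i-1$, then $\alpha_i$, $y_{j,i}$ and $\xi_{j,i}$ are nonnegative and nondecreasing. By Lemma 2, $1/p_i$ equals 1 plus $M-1$ terms of the form $1-\xi_{j,i}\le1$. So $p_i$ is nondecreasing and at least $1/M$.

For (b) and (c), put $\psi_n(x)=1-e^{-\alpha_nx}$ and $H=\psi_i\circ\dots\circ\psi_{j+1}$, with $H$ the identity if $i=j$. Then $H$ is concave and nondecreasing, and

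$$H(0)=0,\qquad H(1)=\xi_{j+1,i},\qquad H(x)=\xi_{j,i}\ \text{ at }\ x=1-e^{-\alpha_j}.$$

The first part of (b) is $xH(1)\le H(x)\le H(1)$. The second follows by iterating $1-e^{-y}\le y$.

By (a), the dependence of $\alpha_{j+1},\dots,\alpha_i$ on $\beta_j$ contributes nonnegative terms to $\partial_j\xi_{j,i}$. Keeping only the dependence through $\alpha_j$ and using concavity,

$$\partial_j\xi_{j,i}\ge p_{j-1}(1-x)H'(x)\ge p_{j-1}\big(H(1)-H(x)\big).\qquad∎$$

### A.2 Gradient Structure

Let $y_i(g)=\log(p_i/S_i(g))$, which equals $y_{u,i}$ for an edge of class $u$. Differentiating the definitions gives $\partial_jy_{u,j}=p_{j-1}\xi_{u,j-1}$ and, for $n\ge j$,

$$
\begin{aligned}
\partial_j\log p_n&=\sum_gS_n(g)\,\partial_jy_n(g),\\
\partial_jy_{u,n+1}&=\alpha_{n+1}\big[\xi_{u,n}\,\partial_j\log p_n+(1-\xi_{u,n})\,\partial_jy_{u,n}\big].
\end{aligned}\tag{1}
$$

The last term is absent when $u=n+1$.

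Put $\gamma_m(x)=\gamma_{m,n}$ if $x\in D_n$ with $1\le n\le s$, and $\gamma_m(x)=0$ otherwise. Then $f_m$ is the law of $g^-$ under the edge distribution $F_m(g)\propto S_{\ell-m}(g)e^{\gamma_m(g^-)}$. Hence

$$
-\partial_jL_m=\sum_gF_m(g)\,\partial_jy_{\ell-m}(g),\qquad
-\frac{\partial L_m}{\partial\gamma_{m,n}}=\mathbb 1[n=m]-f_m(D_n).\tag{2}
$$

**Lemma 4 (Monotone training).** *Start from $\beta\ge0$ and $\gamma=0$. Then $\beta$ and all quantities in Lemma 3(a) are nondecreasing in time. We have $F_m(g)\ge S_{\ell-m}(g)$ if $g^-\in D_m$, and also if $m>s$ and $g^-\notin D_1\cup\dots\cup D_s$. In particular, $f_m(v_m)\ge p_{\ell-m}$. At step $t$, every edge satisfies $F_m(g)\ge e^{-2\eta t}S_{\ell-m}(g)$.*

*Proof.* By Lemma 3(a), every term of the sum in (2) is nonnegative, so $\beta$ never decreases. The second formula in (2) gives $\gamma_{m,m}\ge0$ and $\gamma_{m,n}\le0$ for $n\ne m$. So $\gamma_m$ attains its maximum at the listed nodes, and reweighting cannot lower the mass of their edges. Finally, $|\gamma_{m,n}|\le\eta t$. ∎

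The *rivals* at layer $i$ are the $d-1$ edges other than $g_i^*$ that leave $D_{\ell-i}$. They have class 1, so by Lemma 3(b) no incorrect edge is heavier. Their total weight $\omega_i$ therefore satisfies

$$\omega_i\ge\frac{d-1}{M-1}(1-p_i).\tag{3}$$

This is at least $(1-p_i)/M$ in general, and at least $(1-p_i)/(2\ell)$ on the plain star.

Let $n_1=d-1$. For $2\le j\le r$, let $n_j$ be the number of edges of height $r+1-j$. A dead end terminates a path of at least $\ell$ edges, so if there is one, every $n_j\ge1$. On the plain star, $n_j=d$ for $j\ge2$.

**Lemma 5 (The two signals).** *The following hold along training.*

- *(a) If $k>s$ and $j\le r$, then*
$$-\partial_j\mathcal L\ge\frac{n_jp_r}{M}(\xi_{j+1,r}-\xi_{j,r}).$$
*If $k\le s$, the same holds at step $t$ with an extra factor $e^{-2\eta t}$.*
- *(b) If $r\le i\le\ell-1$ and $j\le i$, then*
$$-\partial_j\mathcal L\ge p_{j-1}\,\xi_{1,j-1}\,\xi_{j+1,i}\prod_{n=j}^i\omega_n.$$
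- *(c) If $p_{j-1}\ge3/4$, then $p_{j-1}\xi_{1,j-1}\ge1/2$ and $p_j\ge1-Me^{-\beta_j/2}$.*

*Proof.* (a) In (2) with $m=k$, keep the rivals if $j=1$, and the edges of height $r+1-j$ if $j\ge2$. When $k>s$, an edge leaving $D_n$ with $n\le s$ has height greater than $r$. Thus Lemma 4 gives $F_k\ge S_r$ on the kept edges. Each contributes at least $S_r(g)\,\partial_jy_{j,r}=p_r\,\partial_j\xi_{j,r}$, and Lemma 3(c) applies. When $k\le s$, use the last claim of Lemma 4 instead.

(b) By (1), $\partial_j\log p_n\ge\omega_n\,\partial_jy_{1,n}$. Since $\omega_n\le1$, it follows that $\partial_jy_{1,n+1}\ge\alpha_{n+1}\omega_n\,\partial_jy_{1,n}$. Iterate from $\partial_jy_{1,j}=p_{j-1}\xi_{1,j-1}$, and use $\alpha_{j+1}\cdots\alpha_i\ge\xi_{j+1,i}$. The rivals contribute at least $\omega_i\,\partial_jy_{1,i}$ to (2) for head $\ell-i$.

(c) For $j=1$, we have $p_0\xi_{1,0}=1$. For $j\ge2$, the quantity $p_{j-1}(1-\xi_{1,j-1})$ is the weight of a rival, so it is at most $1/4$. In both cases every incorrect edge at layer $j$ has logit gap at least $y_{1,j}\ge\beta_j/2$. ∎

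### A.3 A Trapping Region

**Lemma 6.** *Start from $\beta(0)\ge0$ and $\gamma=0$. Let $a_1,\dots,a_{\ell-1}\in(0,1]$ satisfy $A:=a_1\cdots a_r\le1/3$. Put $B_1=a_1$ and $B_j=Ma_j/3$ for $j\ge2$. Given $T\ge0$, let $\Sigma$ be any applicable one of*

$$
0\ \ \text{(no dead end)},\qquad k\log(1+2M\eta T)\ \ (k\le s,\ \eta\le1),\qquad k\eta T\ \ \text{(always)}.
$$

*Then $T^*>T$, provided that for every $j$,*

$$
\beta_j(0)+\frac{\eta T\ell^2A}{B_j}+\mathbb 1[j\ge2]\,\frac{3\Sigma}{M}\prod_{n=j+1}^ra_n\ \le\ B_j.\tag{4}
$$

*Proof.* **Gradients in the box $0\le\beta\le B$.** If $\alpha_i\le1$, all logit gaps at layer $i$ are at most 1, so $p_i\le3/M$. By induction, $\alpha_i\le a_i$ and $p_{i-1}\le a_i/B_i$ for all $i$.

Fix $j$, and write $A_n=a_1\cdots a_n$ and $\Lambda_n=\max_u\partial_jy_{u,n}$. By (1), $\partial_j\log p_n\le\Lambda_n$ and $\Lambda_{n+1}\le a_{n+1}\Lambda_n$. Hence, for $n\ge j$,

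$$\Lambda_n\le p_{j-1}\,a_{j+1}\cdots a_n\le1/B_j.\tag{5}$$

Since $\xi_{1,n}\le A_n$, we also have

$$\partial_jy_{1,j}\le A_j/B_j,\qquad \partial_jy_{1,n+1}\le a_{n+1}\big(A_n/B_j+\partial_jy_{1,n}\big).$$

Thus $\partial_jy_{1,n}\le\ell A_n/B_j$. Every head reads a layer $n\ge r$, so class 1 contributes at most $\ell A/B_j$ per head in (2). For $j=1$, this bound covers all classes together, since (5) gives $\Lambda_n\le A_n/B_1$.

Classes other than 1 occur only if there is a dead end. At layer $\ell-m$, their edges do not leave $D_m$, so their $F_m$-mass is at most $\rho_m:=1-f_m(D_m)$. Using (5) for them,

$$
-\partial_j\mathcal L\le\frac{\ell^2A}{B_j}+\mathbb 1[j\ge2]\,\frac3M\Big(\sum_{m\le k}\rho_m\Big)\prod_{n=j+1}^ra_n.\tag{6}
$$

The last term is absent if there is no dead end.

**Total mass outside $D_m$.** Let $\sigma_t=\eta\sum_{t'<t}\rho_m(t')$, so $\sigma_t\le\eta t$. If $m\le s$, then $\gamma_{m,m}(t)=\sigma_t$ by (2). The correct edge has the largest attention weight and the other shortcut weights are nonpositive, so $\rho_m(t)\le Me^{-\sigma_t}$. For $\eta\le1$,

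$$e^{\sigma_{t+1}}\le e^{\sigma_t}\big(1+2\eta\rho_m(t)\big)\le e^{\sigma_t}+2M\eta.$$

Hence $\sigma_t\le\log(1+2M\eta t)$.

**Conclusion.** Summing (6) over steps and using (4), induction shows that $\beta(t)\le B$ for all $t\le T$. In this box $y_{1,\ell-1}\le A$. All nodes of $D_1$ have the same shortcut logit, so

$$f_1(v_1)\le\frac1{1+(d-1)e^{-A}}\le\frac{e^A}{d}<\frac34.\qquad∎$$

## Appendix B: Complete Proofs of the Theorems

We write $\Delta\beta_j=-\eta\,\partial_j\mathcal L$ for the increment in one step.

### B.1 Dead Ends

**Proof of Theorem 1.** *Part 1.* Put $\delta=\varepsilon/(M\ell)$ and consider a step at which $p_r<1-\varepsilon$. By Lemmas 2 and 3(b),

$$\varepsilon<1-p_r\le Mp_r(1-\xi_{1,r})=Mp_r\sum_{j=1}^r(\xi_{j+1,r}-\xi_{j,r}).$$

So some $j\le r$ satisfies $p_r(\xi_{j+1,r}-\xi_{j,r})\ge\delta$. Charge the step to this $j$.

Lemma 5(a) gives $\Delta\beta_j\ge\eta\delta/M$. Lemma 3(b) gives $\delta\le e^{-\alpha_j}\le e^{-\beta_j/M}$, so $\beta_j\le M\log(1/\delta)$ before the step. Since $\beta_j$ never decreases, it is charged at most

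$$R=1+\frac{M^2\log(1/\delta)}{\eta\delta}$$

times. Thus $p_r\ge1-\varepsilon$ at all steps $t\ge rR$.

Now let $j>r$, and suppose $p_{j-1}\ge1-\varepsilon>p_j$. Lemma 5(b) with $i=j$, Lemma 5(c) and (3) give

$$\Delta\beta_j\ge\frac{\eta\varepsilon}{2M},\qquad \beta_j\le2\log\frac M\varepsilon.$$

This situation lasts at most $R$ steps. So after $\ell R$ steps, $p_j\ge1-\varepsilon$ for every $j\ge r$, and Lemma 4 gives the claim about the heads.

Finally, $p_{\ell-1}\ge3/4$ forces $y_{1,\ell-1}>0$. By Lemma 3(b), every $\alpha_i$ is then positive, and so is every $\xi_{j,i}$. By Lemma 2, $g_i^*$ is the unique maximum of $S_i$.

*Part 2.* All heights are infinite, so every incorrect edge has class 1. Thus $L_m$ depends on $\beta$ only through $y_{1,\ell-m}$. Since $\ell-m\ge2$, this quantity vanishes whenever $\beta_1=0$ or $\beta_2=0$. Hence all partial derivatives in $\beta$ vanish at $\beta=0$, for every $\gamma$. Attention stays uniform, and $f_1$ gives equal mass to the $d$ nodes of $D_1$. ∎

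**Proof of Theorem 3.** With $q_0=0$, the first layer is uniform and $W_1$ has zero gradient. Training therefore coincides with training the original model with $\beta_1$ frozen at 0. Lemmas 4 and 5(a) remain valid for the other coordinates.

At any step with $1-\xi_{2,r}>\varepsilon/M$, some $j\in\{2,\dots,r\}$ has $\xi_{j+1,r}-\xi_{j,r}\ge\delta=\varepsilon/(M\ell)$. For this $j$,

$$\Delta\beta_j\ge\eta\delta/M^2,\qquad \beta_j\le M\log(1/\delta).$$

The same charging argument gives $\xi_{2,r}\ge1-\varepsilon/M$ after the stated number of steps.

Raising $\beta_1$ to $\log(M/\varepsilon)$ cannot decrease $\xi_{2,r}$, by Lemma 3(a). Lemma 3(b) then gives $\xi_{1,r}\ge(1-\varepsilon/M)^2$. Therefore

$$1-f_k(v_k)\le1-p_r\le M(1-\xi_{1,r})\le2\varepsilon.\qquad∎$$

### B.2 Exact Training Times

**Proof of Theorem 2, lower bounds.** Recall that $K=2^{r-2}$. Take $\tau\in(0,1)$ with $M\tau^K\le1$, and apply Lemma 6 with

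$$a_1=M\tau^K/3,\qquad a_j=\tau^{2^{r-j}}\ \ (2\le j\le r),\qquad a_j=\tau\ \ (j>r).$$

Then $A\le1/3$ and $B_1=B_2\le B_j$. Moreover,

$$A=\frac{3B_2^2\,\tau^{K-1}}M,\qquad \prod_{n=j+1}^ra_n=\frac{a_j}\tau\quad(j\ge2).$$

After division by $B_j$, the left side of (4) is at most $3\eta T\ell^2\tau^{K-1}/M+9\Sigma/(M^2\tau)$. So $T^*>T$ whenever

$$M\tau^K\le1,\qquad 18\Sigma\le M^2\tau,\qquad 6\ell^2\eta T\le M\tau^{1-K}.\tag{7}$$

We satisfy (7) in each of the three cases.

- **$k>s$.** Take $\tau=M^{-1/K}$, $\eta T=M^{2-1/K}/(18\ell^2)$ and $\Sigma=k\eta T$.
- **$k\le s$ and $d$ large.** Take $\tau=36k(K+1)\log(M)/M^2$ and $\eta T=M\tau^{1-K}/(6\ell^2)$. Then $\eta T\le M^{2K}$, so $\Sigma=k\log(1+2M\eta T)\le2k(K+1)\log M$. This gives $T^*=\Omega(M^{2K-1}/\log^{K-1}M)$.
- **$k\le s$ and $K\ge M^2$.** Take $\tau=1/2$ and $\eta T=(e^{M^2/(36k)}-1)/(2M)$, so that $\Sigma=M^2/36$. Since $\ell\le M/2$, we have $6\ell^2\eta T\le Me^{M^2/36}\le M2^{K-1}$. ∎

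**Proof of Theorem 2, upper bounds.** Let $t_0=\lceil M^{2-1/K}\rceil$ if $k>s$, and $t_0=1$ if $k\le s$. Put

$$\tau=t_0/M^2\le1,\qquad c_0=\frac{\eta e^{-2\ell}}{4\ell},\qquad c_1=\eta(8\ell)^{-\ell}.$$

Call layer $i\ge1$ *sharp* if $p_i\ge3/4$. A sharp layer stays sharp by Lemma 4. A layer that is not sharp has $\omega_i\ge1/(8\ell)$ by (3).

*Phase I: pruning moves down the layers.* Define $Y_{r+1}=1$ and $Y_j=c_0\tau Y_{j+1}^2$. We claim that $\xi_{j,r}\ge Y_j$ after $(r+1-j)t_0$ steps, for $j=r+1,\dots,2$. The case $j=r+1$ holds by convention.

During the first $(r-1)t_0$ steps, Lemma 5(a) with $n_jp_r\ge1/\ell$ gives, in both regimes,

$$\Delta\beta_j\ge\frac{4c_0}{M}(\xi_{j+1,r}-\xi_{j,r})\qquad(2\le j\le r).$$

Assume the claim for $j+1$ and consider the next $t_0$ steps. If $\xi_{j,r}$ reaches $Y_{j+1}/2\ge Y_j$, monotonicity proves the claim for $j$. Otherwise each step adds at least $2c_0Y_{j+1}/M$ to $\beta_j$. Then $\alpha_j\ge\beta_j/M\ge2c_0\tau Y_{j+1}$, and Lemma 3(b) gives $\xi_{j,r}\ge c_0\tau Y_{j+1}^2=Y_j$.

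From now on, therefore,

$$\xi_{3,r}\ge Y_3=(c_0\tau)^{K-1},\qquad \xi_{2,r}\ge Y_2\ge M^{-O(1)}.$$

*Phase II: the first two layers reinforce each other.* Suppose no layer is sharp. Lemma 5(b) with $i=r$ gives

$$\Delta\beta_1\ge c_1\xi_{2,r},\qquad \Delta\beta_2\ge c_1p_1(1-e^{-\beta_1})\,\xi_{3,r}.$$

One step makes $\beta_1\ge c_1Y_2$. Put $\lambda=c_1Y_3/(2M)\le1$. Since $\xi_{2,r}\ge(1-e^{-\beta_2/M})Y_3$ and $p_1\ge1/M$,

$$\Delta\beta_1\ge\lambda\min(\beta_2,1),\qquad \Delta\beta_2\ge\lambda\min(\beta_1,1).$$

While both weights are below 1, their sum grows by a factor of at least $1+\lambda$ per step. So one of them reaches 1 within $O(\lambda^{-1}\log M)$ steps, and the other within $\lceil1/\lambda\rceil$ more. After a further $O(\lambda^{-1}\log M)$ steps, $\beta_1\ge2\log(4M)$, which makes layer 1 sharp by Lemma 5(c). Hence some layer becomes sharp within $O(M\log M/Y_3)$ steps.

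*Phase III: sharpness moves up the layers.* Let $j-1$ be the highest sharp layer, with $2\le j\le\ell-1$. Apply Lemma 5(b) and (c) with $i=\max(j,r)$. If $j\le r$, then $\xi_{j+1,i}\ge\xi_{3,r}\ge Y_3$. If $j>r$, then $\xi_{j+1,i}=1$. In both cases $\Delta\beta_j\ge c_1Y_3/2$.

By Lemma 5(c), the index of the highest sharp layer increases within $O(\log M/Y_3)$ steps. After at most $\ell$ such rounds, layer $\ell-1$ is sharp and $f_1(v_1)\ge3/4$.

In total,

$$T^*=O\big(t_0+M\tau^{1-K}\log M\big).$$

This is $O(M^{2-1/K}\log M)$ if $k>s$, and $O(M^{2K-1}\log M)$ if $k\le s$. ∎

### B.3 Warm Starts

**Proof of Proposition 1.** The proof of Theorem 1, Part 1, uses only $\beta(0)\ge0$ and $\gamma(0)=0$.

For the lower bound, apply Lemma 6 with $a_1=1$, $a_j=\theta$ for $j\ge2$, and $\eta T=\theta^{1-r}/(2\ell^2)$. Then $A=\theta^{r-1}\le1/3$ and every $B_j\ge1$. The first two terms of (4) sum to at most 1, which settles $j=1$. For $j\ge2$, it remains to check that

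$$1+3\Sigma/M\le M\theta/3.$$

If there is no dead end, then $\Sigma=0$ and $\theta=3/M$, so this holds. If $k\le s$, then $1+2M\eta T\le M^\ell$, so $\Sigma\le k\ell\log M\le\tfrac12kM\log M$. The condition follows from $1+\tfrac32k\log M\le\tfrac73k\log M$, which holds because $M\ge6$. ∎
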